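# THE OPTIMAL LOCAL ORDER PER CONTRACTION FOR RANK-ONE TENSOR APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Golub [12] proposed a quadratically convergent iteration for the rank-one approximation of a real tensor of order $r\ge3$. Each step contracts the full tensor with three vectors. We determine how much local accuracy such contractions can yield in exact arithmetic. Let $\tau_r>1$ solve $\tau^r=\tau^{r-2}+\cdots+\tau+1$. We give an iteration that uses one contraction per step and has R-order at least $\tau_r$ near any solution with a nonsingular Jacobian. Per three contractions, the order rises from 2 to 2.32 for $r=3$ and to 3.15 for $r=4$. We then prove a matching lower bound on well-conditioned random tensors. It holds for every randomized algorithm that reads the tensor only through contractions, as long as their number is at most a fixed fraction of the dimension.

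**Key words.** rank-one approximation, Rayleigh quotient iteration, order of convergence, query complexity

**AMS subject classifications.** 15A69, 65F15, 65Y20

## 1. Introduction of the problem

The main expense in computing a rank-one approximation to a large dense tensor is the *contraction* of the full tensor with a vector in one mode. For a tensor with $N$ entries this takes about $2N$ operations, and further work on the resulting smaller tensor is comparatively cheap. Zhang and Golub [12] compared three methods on this basis. Alternating least squares (ALS) and a Jacobi Gauss–Newton procedure need two contractions per iteration. Their generalized Rayleigh quotient iteration (GRQI) needs three. Near a best approximation with a nonsingular Jacobian, they proved that ALS converges linearly and GRQI quadratically.

Other Newton-type methods have since been developed for this and related problems; see [3, 4, 5]. The closest work on saving contractions is that of Ma and Solomonik. Their multi-sweep dimension tree [8] rotates the contracted mode, and performs $r-1$ sweeps of ALS with $r$ contractions. Their pairwise perturbation method [7] approximates ALS by reusing contractions formed at an earlier iterate. Our algorithm draws on both ideas. To our knowledge, the best order of convergence per contraction has not been determined.

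Questions of this kind are classical for scalar equations, where one counts function evaluations [6], and where reusing old evaluations leads to orders that are roots of polynomials [11]. For tensors, the answer is given by the integers

$$
s_0=s_1=1,\qquad s_k=s_{k-2}+s_{k-3}+\cdots+s_{k-r}\quad(k\ge2),
\tag{1.1}
$$

with $s_k=0$ for $k<0$. Consider problems of bounded norm and condition, in all dimensions, with a starting point within a small distance $\varepsilon$ of the solution. We show that the best worst-case error after $k$ contractions lies between

$$
(c\varepsilon)^{s_k}\quad\text{and}\quad(C\varepsilon)^{s_k},
\tag{1.2}
$$

where $c$ and $C$ do not depend on $k$, $\varepsilon$, or the dimensions. The sequence $s_k$ grows like $\tau_r^k$, where

$$
\tau_r^{-2}+\tau_r^{-3}+\cdots+\tau_r^{-r}=1,\qquad \tau_r>1.
\tag{1.3}
$$

Here $\tau_3=1.3247\ldots$ is the plastic number, familiar as the order of successive parabolic interpolation [1]. As $r$ grows, $\tau_r$ increases to the golden ratio. The corresponding figure for GRQI is $2^{1/3}=1.2599\ldots$.

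The lower bound in (1.2) is the main result. It allows arbitrary vectors, an adaptive choice of modes, randomization, and unlimited memory and computation. Query lower bounds for eigenvectors [10] and for tensor principal component analysis [13] measure the difficulty of locating an unknown planted direction. Here the planted direction is given to the algorithm, and we must bound errors that are doubly exponentially small in $k$. We use the standard fact that the unobserved part of a Gaussian array remains Gaussian under adaptive queries; see, for example, [10, 14]. The new ingredient is Theorem 3.4, which shows that this part keeps the exact solution away from any prescribed subspace of moderate dimension.

Section 3 constructs the hard tensors, and Section 4 proves (1.2). Section 4.3 also treats queries made in parallel, and identifies a class of methods within which GRQI has the optimal order. All lower bounds count queries. They do not apply to algorithms with unrestricted access to the individual entries.

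## 2. Formulations

Fix $r\ge3$. We regard $A\in\mathbb R^{m_1\times\cdots\times m_r}$ as a multilinear form $A(w)$ in $w=(w_1,\dots,w_r)$. Leaving the $j$th argument free gives a vector $A_j(w)$. Leaving two arguments free gives a matrix $A_{jl}(w)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix or tensor. We put $|w|=\max_j\|w_j\|$.

A best rank-one approximation in the least squares sense has the form $\lambda\,w_1\otimes\cdots\otimes w_r$, where the unit vectors $w_j$ maximize $|A(w)|$ and $\lambda=A(w)$. It satisfies

$$
A_j(w)=\lambda w_j,\qquad \|w_j\|=1\qquad(j=1,\dots,r).
\tag{2.1}
$$

As in [12], let $J_A(\lambda,w)$ be the block matrix with diagonal blocks $-\lambda I$ and off-diagonal blocks $A_{jl}(w)$. A *GRQI step for $A$* starts from unit vectors $w_j$, sets $\lambda=A(w)$, and solves

$$
J_A(\lambda,w)\Delta=-F,\qquad F_j=A_j(w)-\lambda w_j.
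\tag{2.2}
$$

It then normalizes each block of $w+\Delta$.

**DEFINITION 2.1.** *Let $K\ge1$. A $(K,\varepsilon)$-problem consists of a tensor $A$, a solution $(\lambda^*,w^*)$ of (2.1), and a starting tuple $w^0$ of unit vectors, such that*

$$
\|A\|\le K,\qquad \|J_A(\lambda^*,w^*)^{-1}\|\le K,\qquad |w^0-w^*|\le\varepsilon .
$$

We write $A\times_jx$ for the tensor of order $r-1$ obtained by fixing the $j$th argument at $x$.

**DEFINITION 2.2.** *A contraction algorithm is given the dimensions, $K$, $\varepsilon$, and $w^0$. At step $k$ it chooses a mode $j_k$ and a vector $x_k$, receives $A\times_{j_k}x_k$, and outputs an estimate $\hat w^k$. Its choices and outputs, including an initial estimate $\hat w^0$, are arbitrary measurable functions of the answers received so far and of an independent random seed.*

Arithmetic is exact throughout. Since $m_j$ contractions in mode $j$ reveal all of $A$, a lower bound can hold only while $k$ is smaller than the dimensions.

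Two properties of (1.1) will be needed. For $k\ge3$ we have $s_k-s_{k-1}=s_{k-2}-s_{k-1-r}$. Since $s_0=s_1=s_2=1$, induction gives

$$
s_{k-1}\le s_k\le2s_{k-1}\qquad(k\ge1).
\tag{2.3}
$$

Also, by (1.3), each ratio $s_k/\tau_r^k$ with $k\ge r$ is a convex combination of earlier ratios with nonnegative indices. Hence these ratios stay between two positive constants that depend only on $r$.

## 3. A special random tensor

In this section every mode has dimension $n+1$, with indices $0,\dots,n$. Let $e$ be the coordinate vector of index $0$. Put $\mathbf e=(e,\dots,e)$ and $P=I-ee^T$. The constants in $O(\cdot)$ depend only on $r$; in particular, they do not depend on the number $\delta$ below. We fix $\delta\in(0,1)$ sufficiently small in terms of $r$, and then take $n\ge40(r+2)$ sufficiently large in terms of $r$.

**DEFINITION 3.1.** *For $0<\varepsilon\le\delta$, the test tensor is $A=e\otimes\cdots\otimes e+E$, where the entries of $E$ are independent centered Gaussian variables. An entry has variance $\varepsilon^2/n$ if at most one of its indices is nonzero, and variance $\delta^2/n$ otherwise.*

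For $\varepsilon=\delta$ this is the nonsymmetric version of the spiked model of [9]. The second parameter lets us move the solution close to $\mathbf e$.

For $l\ne i$, let $M_{li}=PE_{li}(\mathbf e)P$. We call $E$ *regular* if

$$
\|E\|\le C_0\delta,\qquad |E(\mathbf e)|\le\delta^2,\qquad \|PE_j(\mathbf e)\|\le2\varepsilon\quad(j=1,\dots,r),
\tag{3.1}
$$

and every $M_{li}$ has at least $\lfloor n/4\rfloor$ singular values of size at least $\delta/4$.

For a suitable $C_0=C_0(r)$, regularity fails with probability at most $\exp(-c_0n)$, where $c_0=c_0(r)>0$. To see this, take a $1/(2r)$-net of the unit sphere with at most $(1+4r)^{n+1}$ points. Then $\|E\|$ is at most twice the maximum of $|E(x)|$ over $r$-tuples of net points. Each $E(x)$ is Gaussian with variance at most $\delta^2/n$, so a union bound gives the first inequality in (3.1). The other two follow from Gaussian and chi-square tail bounds.

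For the singular values we use [2, Theorem II.13]: an $n\times m$ standard Gaussian matrix with $m\le n$ has smallest singular value at least $\sqrt n-\sqrt m-t$, except with probability at most $\exp(-t^2/2)$. Apply this to $\lfloor n/4\rfloor$ nonzero columns of $\sqrt n\,M_{li}/\delta$, with $t=\sqrt n/4$.

To describe the solution, write $w_j=e+u_j$ with $u_j\perp e$, and define

$$
\Phi_j(u;E)=PE_j(w)-\langle e,E_j(w)\rangle u_j .
\tag{3.2}
$$

This map is linear in $E$.

**LEMMA 3.2.** *If $E$ is regular, then $A$ has a unique best rank-one approximation. Its factors are $w_j^*=w_j/\|w_j\|$, where $w_j=e+u_j$ and*

$$
u=\Phi(u;E),\qquad |u|\le4\varepsilon .
$$

*With $w^0=\mathbf e$, this is a $(2,4\varepsilon)$-problem.*

*Proof.* Let the unit vectors $x_j$ maximize $|A(x)|$. Comparison with $A(\mathbf e)$ gives

$$
\prod_j|\langle e,x_j\rangle|\ge1-2\|E\|\ge1/\sqrt2 .
$$

Hence $x_j$ is a multiple of some $w_j=e+u_j$ with $\|u_j\|\le1$. By (2.1), $A_j(w)=e+E_j(w)$ is a multiple of $w_j$, and the factor must be $1+\langle e,E_j(w)\rangle$. Applying $P$ gives $u=\Phi(u;E)$.

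On $|u|\le1$, the map $\Phi$ has Lipschitz constant $O(\delta)\le1/2$. Also $|\Phi(0;E)|\le2\varepsilon$. The fixed point is therefore unique and satisfies $|u|\le4\varepsilon$. It follows that $|w^*-\mathbf e|\le4\varepsilon$.

Clearly $\|A\|\le2$. The matrix $J_A(\lambda^*,w^*)$ differs by $O(\delta)$ from the corresponding matrix for $E=0$. The latter is symmetric with eigenvalues $r-2$, $-2$, and $-1$. Thus $\|J_A(\lambda^*,w^*)^{-1}\|\le2$. $\square$

For the rest of this section, $u$ and $w$ refer to this solution. We next compute its response to a change in $E$.

**LEMMA 3.3.** *Let $E$ and $E'$ be regular, with solutions $u$ and $u'$. Put $z=\Phi(u;E'-E)$, and let $M'_{lj}$ be the matrices of $E'$. Then*

$$
u_l'-u_l=z_l+\sum_{j\ne l}M'_{lj}z_j+O(\delta^2|z|).
\tag{3.3}
$$

*Proof.* Let $M'$ have the blocks $M'_{lj}$ off the diagonal and zero blocks on it. Its norm is $O(\delta)$. At every point of the segment from $u$ to $u'$, the corresponding tuple $\tilde w$ is within $4\delta$ of $\mathbf e$. By (3.1),

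$$
PE'_{lj}(\tilde w)P=M'_{lj}+O(\delta^2),\qquad \langle e,E'_l(\tilde w)\rangle=O(\delta^2).
$$

The derivative of the last scalar is $O(\delta)$, and in (3.2) it is multiplied by a vector of norm at most $4\delta$. Hence the derivative of $\Phi(\cdot\,;E')$ on the segment is $M'+O(\delta^2)$. With $h=u'-u$, we obtain

$$
h=z+\Phi(u';E')-\Phi(u;E')=z+M'h+O(\delta^2|h|).
$$

This implies $|h|\le2|z|$ and $h=z+O(\delta|z|)$. Substitution into the right-hand side gives (3.3). $\square$

We now consider the part of $E$ that contractions leave unobserved. Let $T$ be a nonempty set of modes. For each $j\in T$, let $U_j$ be a subspace containing $e$. Define

$$
\mathcal H=H_1\otimes\cdots\otimes H_r,\qquad
H_j=\begin{cases}U_j^\perp,&j\in T,\\ \operatorname{span}\{e\},&j\notin T.\end{cases}
\tag{3.4}
$$

Contraction in a mode $j\in T$ with a vector of $U_j$ annihilates $\mathcal H$. Moreover, tensors in $\mathcal H$ are supported on entries with exactly $|T|$ nonzero indices. The component of $E$ in $\mathcal H$ is therefore independent of its component in $\mathcal H^\perp$. It has covariance $(\sigma^2/n)I$, where $\sigma=\varepsilon$ if $|T|=1$ and $\sigma=\delta$ otherwise.

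For regular $E$, put $d_j=\operatorname{dist}(w_j,U_j)$ for $j\in T$, and

$$
\Pi=\begin{cases}\varepsilon,&|T|=1,\\[2pt] \displaystyle\max_{i\in T}\prod_{j\in T\setminus\{i\}}d_j,&|T|\ge2.\end{cases}
$$

**THEOREM 3.4.** *There is $a=a(r)\in(0,1)$ with the following property. Let the $U_j$ and a further subspace $V$ be fixed, each of dimension at most $n/20$. Conditionally on any value of the component of $E$ in $\mathcal H^\perp$,*

$$
\Pr\Big\{E\text{ is regular and }\min_{1\le l\le r}\operatorname{dist}(w_l,V)<a\Pi\Big\}\le\exp(-n).
$$

*Proof.* We cover the event by exponentially many smaller events. We then show that each of these has small diameter along a subspace of dimension at least $n/8$.

For each $j\in T$, fix a 1-net of the unit sphere of $U_j^\perp$ with at most $3^n$ points. Suppose that the event occurs. Choose $l$ attaining the minimum, and choose $i\in T$ with the smallest $d_i$. For $j\in T\setminus\{i\}$, some net point $v_j$ satisfies $\langle v_j,w_j\rangle\ge d_j/2$. Set $v_j=e$ for $j\notin T$, and put

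$$
\mu=\prod_{j\ne i}\langle v_j,w_j\rangle,\qquad t=2^ra/\delta .
$$

In both cases of its definition, $0<\Pi\le2^r\sigma\mu/\delta$. Thus $E$ belongs to the event

$$
\begin{gathered}
E\text{ is regular},\qquad \mu>0,\qquad \operatorname{dist}(w_l,V)<t\sigma\mu,\\
d_i\le2\langle v_j,w_j\rangle\quad\text{for all } j\in T\setminus\{i\}.
\end{gathered}
\tag{3.5}
$$

There are at most $r^23^{rn}$ choices of $i$, $l$, and the $v_j$. From now on we fix one choice and bound the probability of (3.5).

For $g\in U_i^\perp$, let $Z(g)$ be the rank-one tensor with factor $g$ in mode $i$ and $v_j$ in every other mode $j$. This is a linear isometry into $\mathcal H$. Write $E=\bar E+Z(g)$, with $\bar E$ orthogonal to the range of $Z$. Then $g$ is independent of $\bar E$ and has covariance $(\sigma^2/n)I$. Fix a value of $\bar E$ for which (3.5) holds for at least one $g$, and let $\bar M_{lj}$ be the matrices of $\bar E$.

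We define a matrix $G$ and a subspace $Y$. If $l=i$, take $G=I$ and $Y=\{0\}$. If $l\ne i$, take

$$
G=\bar M_{li},\qquad Y=\operatorname{span}\{v_l,\ \bar M_{lj}v_j\ (j\ne i,l)\}.
$$

The matrix $PZ(g)_{lj}(\mathbf e)P$ vanishes unless $T=\{l,j\}$. Consequently, when $l\ne i$, we have for every $g$

$$
M_{lj}=\bar M_{lj}\quad(j\ne i,l),\qquad M_{li}-G\in\{0,\ v_lg^T\}.
\tag{3.6}
$$

Since some $g$ gives a regular tensor, there is a subspace $L$ of dimension at least $\lfloor n/4\rfloor-1$ on which $\|Gx\|\ge\delta\|x\|/4$. The same is trivially true when $l=i$. Fix such an $L$, and let

$$
S=\{x\in L\cap U_i^\perp:\ Gx\perp V+Y\}.
$$

Counting the constraints gives $\dim S\ge n/4-2-n/10-r\ge n/8$.

Suppose now that $E=\bar E+Z(g)$ and $E'=E+Z(x)$ both satisfy (3.5), where $0\ne x\in S$. After exchanging them if necessary, their products satisfy $\mu'\le\mu$. We evaluate $z=\Phi(u;Z(x))$ from (3.2). With

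$$
\alpha_j=\mu\,\frac{\langle x,w_i\rangle}{\langle v_j,w_j\rangle}\qquad(j\ne i),
$$

the result is

$$
z_i=\mu x,\qquad z_j=\alpha_jv_j\quad(j\in T\setminus\{i\}),\qquad z_j=-\alpha_ju_j\quad(j\notin T).
$$

Since $x\perp U_i$, we have $|\langle x,w_i\rangle|\le d_i\|x\|$. For $j\in T\setminus\{i\}$, (3.5) then gives $\|z_j\|\le2\mu\|x\|$. For $j\notin T$, we use $\langle v_j,w_j\rangle=1$ and $d_i\le|u|\le4\delta$ to get $\|z_j\|\le16\delta^2\mu\|x\|$. Lemma 3.3 and (3.6) now yield

$$
w_l'-w_l=\begin{cases}\mu x+O(\delta\mu\|x\|),&l=i,\\ \mu Gx+y+O(\delta^2\mu\|x\|)\ \text{ for some }y\in Y,&l\ne i.\end{cases}
$$

Take the inner product with $Gx/\|Gx\|$, which is orthogonal to $V+Y$. As $\delta$ is small, in either case

$$
\operatorname{dist}(w_l'-w_l,V)\ge\delta\mu\|x\|/8 .
$$

On the other hand, (3.5) bounds this distance by $2t\sigma\mu$. Hence $\|x\|\le16t\sigma/\delta$.

On each translate of $S$, the vectors $g$ satisfying (3.5) therefore lie in a ball of radius $16t\sigma/\delta$. Let $m=\dim S$. The unit ball of $S$ has volume at most $(6\pi/m)^{m/2}$, and the Gaussian density on $S$ is at most $(n/(2\pi\sigma^2))^{m/2}$. Since $n\le8m$, a ball of radius $b\sigma$ has probability at most $(5b)^m$. By Fubini's theorem, (3.5) has probability at most $(80t/\delta)^{n/8}$, provided that $80t\le\delta$.

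The event in the theorem thus has probability at most

$$
r^2\,3^{rn}\big(80\cdot2^ra/\delta^2\big)^{n/8}.
$$

This is at most $\exp(-n)$ when $a$ is small enough in terms of $r$. $\square$

## 4. Algorithms and lower bounds

### 4.1. Cyclic Rayleigh–Newton iteration

Suppose that we have stored one contraction $X_j=A\times_jp_j$ for each mode. Here $p_j$ is a unit vector, or zero if the mode has not yet been visited. Let $Q_j=I-p_jp_j^T$, and split $A=B+R$, where

$$
R(w)=A(Q_1w_1,\dots,Q_rw_r).
\tag{4.1}
$$

A telescoping sum expresses $B$ through the stored data alone:

$$
B(w)=\sum_{j=1}^r\langle p_j,w_j\rangle\,X_j(Q_1w_1,\dots,Q_{j-1}w_{j-1},w_{j+1},\dots,w_r).
\tag{4.2}
$$

The tensor $R$ need not be small. However, each vector $R_j(w^*)$ contains $r-1$ factors $Q_lw_l^*$, which are small when the $p_l$ are accurate. This suggests refreshing the oldest contraction and then taking a GRQI step for $B$.

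**ALGORITHM 4.1.** (Cyclic GRQ-Newton iteration)

> Given $w^0$, set $p_j=0$ and $X_j=0$ for all $j$
> **for** $k=1,2,\dots$
> &emsp; let $j\in\{1,\dots,r\}$ be congruent to $k$ modulo $r$
> &emsp; set $p_j=w_j^{k-1}$ and $X_j=A\times_jp_j$
> &emsp; if $k\le2$, set $w^k=w^0$
> &emsp; otherwise, obtain $w^k$ from $w^{k-1}$ by one GRQI step for the tensor (4.2)
> **endfor**

Its analysis rests on a perturbed form of the quadratic convergence theorem of [12]. In this subsection, constants depend only on $r$ and $K$.

**LEMMA 4.1.** *There are $\gamma>0$ and $C_1\ge1$ with the following property. Let $A$ and $w^*$ be as in Definition 2.1, and let $A=B+R$ be any splitting with $\|B\|\le2^rK$. For a tuple $w$ of unit vectors, put*

$$
\eta=|w-w^*|,\qquad \rho=\max_j\|R_j(w^*)\|,\qquad \theta=\max_{j\ne l}\|R_{jl}(w^*)\|.
$$

*If $\eta,\theta\le\gamma$, then the GRQI step for $B$ from $w$ is well defined, and its result $w'$ satisfies $|w'-w^*|\le C_1(\eta^2+\rho)$.*

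*Proof.* Note that $|R(w^*)|\le\rho\le\theta$. Let $h=w^*-w$ and $\lambda=B(w)$. Since the blocks are unit vectors, $\langle w_j^*,h_j\rangle=\|h_j\|^2/2$. Expansion at $w^*$ gives

$$
\lambda=B(w^*)-\sum_j\langle\lambda^*w_j^*-R_j(w^*),h_j\rangle+O(\eta^2)=\lambda^*+O(\eta^2+\rho).
$$

Let $J$ and $F$ be the matrix and vector in (2.2) for $B$. Expansion at $w$ gives

$$
F_j+(Jh)_j=B_j(w^*)-\lambda w_j^*+O(\eta^2)=O(\eta^2+\rho).
$$

Also $J=J_A(\lambda^*,w^*)+O(\eta+\theta)$, so $\|J^{-1}\|\le2K$ for small $\gamma$. Therefore

$$
w+\Delta-w^*=-J^{-1}(F+Jh)=O(\eta^2+\rho).
$$

In particular, the blocks of $w+\Delta$ are nonzero. Normalization at most doubles their distances from the unit vectors $w_j^*$. $\square$

**THEOREM 4.2.** *There are $C$ and $\varepsilon_0>0$, depending only on $r$ and $K$, such that on every $(K,\varepsilon)$-problem with $\varepsilon\le\varepsilon_0$, Algorithm 4.1 is well defined and*

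$$
|w^k-w^*|\le(C\varepsilon)^{s_k}\qquad(k\ge0).
$$

*In particular, its R-order is at least $\tau_r$.*

*Proof.* Take $C=2C_1K$ and $\varepsilon_0=\min\{1/(2C),\gamma/K\}$. Put $\beta_k=(C\varepsilon)^{s_k}/C$ for $k\ge0$, and $\beta_k=1$ for $k<0$. This sequence is nonincreasing. We prove by induction that $|w^k-w^*|\le\beta_k$. For $k\le2$ this holds because $\beta_k=\varepsilon$.

At step $k\ge3$, the $r$ numbers $\|Q_jw_j^*\|$ are bounded, in some order, by $\beta_{k-1},\dots,\beta_{k-r}$. At least three of these bounds are at most $\varepsilon$. By (4.1),

$$
\rho\le K\beta_{k-2}\cdots\beta_{k-r},\qquad \theta\le K\varepsilon\le\gamma .
$$

Lemma 4.1 applies, since $\|B\|\le2K$, and gives

$$
|w^k-w^*|\le\frac C2\big(\beta_{k-1}^2+\beta_{k-2}\cdots\beta_{k-r}\big).
$$

Each term in parentheses is at most $(C\varepsilon)^{s_k}/C^2$. For the first, this follows from (2.3). For the second, it follows from (1.1), because at least two of the indices are nonnegative. The right-hand side is therefore at most $\beta_k$. $\square$

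### 4.2. Optimality of the cyclic iteration

Algorithm 4.1 visits the modes in a fixed order and retains only $r$ contractions. We now show that neither restriction costs anything in the exponent.

**THEOREM 4.3.** *There are $c>0$ and $n_0$, depending only on $r$, with the following property. Let $n\ge n_0$ and $0<\varepsilon\le\delta$. Run any contraction algorithm on the test tensor of Definition 3.1, with $w^0=\mathbf e$. With probability at least $1-\exp(-cn)$, the best rank-one approximation is unique and defines a $(2,4\varepsilon)$-problem, and*

$$
\operatorname{dist}\big(w_j^*,\operatorname{span}\{\hat w_j^k\}\big)\ge(c\varepsilon)^{s_k}
$$

*simultaneously for all modes $j$ and all $0\le k\le n/40$.*

*Proof.* By conditioning on the seed, we may assume that the algorithm is deterministic. For regular $E$, let $w$ be as in Lemma 3.2, and put

$$
V_k=\operatorname{span}\{e,\ x_1,\dots,x_{k+1},\ \hat w_1^k,\dots,\hat w_r^k\},\qquad \nu_k=\min_l\operatorname{dist}(w_l,V_k).
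$$

The first $k$ answers determine $V_k$, and $\dim V_k\le k+r+2\le n/20$.

For $k\ge1$, let $T=\{j_1,\dots,j_k\}$. For $j\in T$, let $U_j$ be spanned by $e$ and the vectors used in mode $j$ during the first $k$ steps. For $k=0$, take $T=\{1\}$ and $U_1=\operatorname{span}\{e\}$.

Given the first $k$ answers, the law of $E$ is its original Gaussian law conditioned on the linear equations that these answers express. This follows by induction on $k$, because each query is a fixed linear map once the preceding answers are given. All these maps annihilate the space $\mathcal H$ in (3.4). The component of $E$ in $\mathcal H$ thus still has the Gaussian law described in Section 3, independently of the other component.

We may therefore apply Theorem 3.4 conditionally, with $V=V_k$. Outside an event of probability at most $\exp(-c_0n)+(1+n/40)\exp(-n)$, the tensor $E$ is regular and

$$
\nu_k\ge a\Pi_k\qquad(0\le k\le n/40),
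\tag{4.3}
$$

where $\Pi_k$ is the quantity $\Pi$ at step $k$. We work on this event.

Define $D_k=1$ for $k<0$, and

$$
D_0=D_1=a\varepsilon,\qquad D_k=aD_{k-2}\cdots D_{k-r}\quad(k\ge2).
$$

We have $D_2=a^2\varepsilon$, and by induction the sequence is nonincreasing. We claim that $\nu_k\ge D_k$.

If $|T|=1$, which includes the cases $k=0,1$, then (4.3) gives $\nu_k\ge a\varepsilon\ge D_k$. Otherwise, let $t_j\le k$ be the last step at which mode $j\in T$ was used. Then $U_j\subseteq V_{t_j-1}$, so the induction hypothesis gives $d_j\ge D_{t_j-1}$. For $j\ne j_k$, the indices $t_j-1$ are distinct and at most $k-2$, and there are at most $r-1$ of them. Since the $D_i$ are nonincreasing and at most one,

$$
\nu_k\ge a\prod_{j\in T\setminus\{j_k\}}D_{t_j-1}\ge aD_{k-2}\cdots D_{k-r}=D_k .
$$

This proves the claim.

Next, $D_k\ge(a^3\varepsilon)^{s_k}/a$ for all $k\ge0$. This is immediate for $k\le2$. For $k\ge3$ it follows by induction from (1.1), because the product defining $D_k$ has at least two factors with nonnegative indices. Finally, $\|w_j\|\le2$ and $\hat w_j^k\in V_k$. Hence the distance in the theorem is at least $\nu_k/2\ge(a^3\varepsilon/2)^{s_k}$. The remaining assertions follow from Lemma 3.2. $\square$

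The two theorems determine the number of contractions up to an additive constant.

**COROLLARY 4.4.** *Let $K\ge2$, let $\varepsilon$ be sufficiently small in terms of $r$ and $K$, and let $0<\eta\le\varepsilon$. Consider the least $k$ for which some contraction algorithm achieves $|\hat w^k-w^*|\le\eta$ with probability at least $1/2$, on every $(K,\varepsilon)$-problem of order $r$ and of any dimensions. Then*

$$
k=\log_{\tau_r}\frac{\log(1/\eta)}{\log(1/\varepsilon)}+O(1),
$$

*where the implied constant depends only on $r$.*

*Proof.* Let $\Lambda$ denote the quotient of logarithms. We may assume that $C\varepsilon\le\varepsilon^{1/2}$ and $c\varepsilon/4\ge\varepsilon^2$. By Theorem 4.2, the condition $s_k\ge2\Lambda$ is sufficient. By Theorem 4.3, applied with $\varepsilon/4$ and large $n$, the condition $s_k\ge\Lambda/2$ is necessary. The result follows because $s_k/\tau_r^k$ stays between two positive constants. $\square$

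### 4.3. Parallel procedures

On a parallel computer, the number of dependent rounds may matter more than the number of contractions. Also, many methods keep only a small part of each contraction. Theorem 3.4 covers both situations.

For $1\le q\le r-1$, a *$q$-query* fixes $r-q$ arguments of $A$ at chosen vectors and returns the remaining tensor of order $q$. A *$q$-method* is defined as in Definition 2.2, except that each step is a round of $q$-queries. All queries in a round are chosen before any of them is answered.

ALS and the Jacobi procedure of [12] are 1-methods. So are their Krylov variants, when products with $J_A$ are evaluated without forming the matrix. GRQI is a 2-method with one round per iteration.

**THEOREM 4.5.** (a) *In the setting of Theorem 4.3, consider a $q$-method that makes at most $n/40$ rounds, and whose query vectors together span a space of dimension at most $n/40$. With probability at least $1-\exp(-cn)$, for all $j$ and after every round $k$,*

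$$
\operatorname{dist}\big(w_j^*,\operatorname{span}\{\hat w_j^k\}\big)\ge
\begin{cases}c^{k+1}\varepsilon,&q=1,\\ (c\varepsilon)^{q^k},&q\ge2,\end{cases}
$$

*where $c>0$ depends only on $r$.*

(b) *For $2\le q\le r-1$, there is a deterministic $q$-method, using $r$ vectors per round, with $|\hat w^k-w^*|\le(C\varepsilon)^{q^k}$ on every $(K,\varepsilon)$-problem with $\varepsilon\le\varepsilon_0$. The constants $C$ and $\varepsilon_0>0$ depend only on $r$ and $K$.*

*Proof.* For (a), let $V_k$ be spanned by $e$, the query vectors of the first $k+1$ rounds, and the blocks of $\hat w^k$. This space is determined by the answers of the first $k$ rounds, and has dimension at most $n/20$. Define $\nu_k$ as before, and treat $k=0$ as in Theorem 4.3.

For $k\ge1$, take $T=\{1,\dots,q+1\}$ and $U_j=V_{k-1}$. Each query in the first $k$ rounds fixes at least one mode of $T$ at a vector of $V_{k-1}$, and so annihilates $\mathcal H$. The same conditioning argument and union bound give

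$$
\nu_0\ge a\varepsilon,\qquad \nu_k\ge a\nu_{k-1}^{\,q}
$$

with the stated probability. Thus $\nu_k\ge a^{k+1}\varepsilon$ if $q=1$, and $a\nu_k\ge(a^2\varepsilon)^{q^k}$ if $q\ge2$. The distances in (a) are at least $\nu_k/2$.

For (b), make all $\binom rq$ queries at the current iterate $w$, and let $\eta=|w-w^*|$. Expand $A$ into $2^r$ terms by inserting $I=w_jw_j^T+Q_j$ in every mode. Let $B$ be the sum of the terms with at most $q$ factors $Q_j$. The answers determine $B$, and $\|B\|\le2^rK$. Every term of $R=A-B$ has at least $q+1$ such factors, so $\rho=O(\eta^q)$ and $\theta=O(\eta^{q-1})$. By Lemma 4.1, taking $\lceil\log_2q\rceil$ GRQI steps for $B$ reduces the error to $O(\eta^q)$. Repeating this in every round proves (b). $\square$

Within the stated range, then, no acceleration of ALS based on 1-queries has a superlinear rate. GRQI has the optimal order per round among all 2-methods, including those with memory and with many evaluation points. When full contractions are allowed, the optimal order per round is $r-1$, which exceeds two as soon as $r\ge4$.

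### 4.4. Computational costs

Suppose for simplicity that all sides have length $m$, so that $N=m^r$. A step of Algorithm 4.1 spends about $2N$ operations on its contraction. The stored tensors occupy $rm^{r-1}$ locations. Each $Q_j$ is a rank-one modification of the identity, so the system (2.2) for $B$ can be assembled from (4.2) in $O(m^{r-1})$ operations.

Solving this system directly costs $O(m^3)$, which is of lower order for $r\ge4$. For $r=3$ it is comparable to a contraction, and an iterative solver is preferable. In Lemma 4.1 we have $F=O(\eta+\rho)$, so its proof also applies when (2.2) is solved with a residual of norm at most $\|F\|^2$. The condition number of $J$ is bounded in terms of $r$ and $K$. Conjugate gradients on the normal equations therefore reach this residual in $O(m^2\log(2+1/\|F\|))$ operations.

Table 4.1 compares the resulting orders. Its last column refers to three contractions, which is the leading cost $6N$ of one GRQI step.

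| method | order per contraction | order per three contractions |
|---|---|---|
| ALS | 1 | 1 |
| GRQI | 1.260 | 2 |
| Algorithm 4.1, $r=3$ | 1.325 | 2.325 |
| Algorithm 4.1, $r=4$ | 1.466 | 3.148 |
| Algorithm 4.1, $r=5$ | 1.534 | 3.611 |
| Algorithm 4.1, $r\to\infty$ | 1.618 | 4.236 |

TABLE 4.1. *Local orders of convergence at equal numbers of contractions.*

Since $s_2=1$ and $s_3=2$, a single GRQI step is optimal when taken in isolation: from a fresh start, two contractions cannot give an exponent above one, and three cannot give an exponent above two. The gain in the table comes from carrying contractions over from one step to the next. For example, twelve contractions give the exponent 16 with GRQI, whereas $s_{12}=21$ for $r=3$ and $s_{12}=60$ for $r=4$.

## 5. Conclusions

Near a well-conditioned solution, and in dimensions that are large compared with $k$, the best worst-case error exponent obtainable from $k$ contractions is $s_k$. A cyclic variant of GRQI attains it while storing one contraction per mode. Additional memory, adaptive choice of modes, and randomization cannot improve it, even on a small Gaussian perturbation of a known rank-one tensor.

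Several questions remain. Our results are local and assume exact arithmetic, and we have not tested Algorithm 4.1 numerically. The lower bound uses nonsymmetric tensors; for a symmetric tensor, one contraction serves all modes at once. Finally, for $2\le q\le r-2$ we have found the optimal order per round of $q$-queries, but not the optimal order per individual query.
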